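# THE CONDITIONING OF CONJUGATE DIRECTIONS THAT REDUCE A GAUSSIAN MATRIX TO SPARSE FORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Biconjugation obtains conjugate directions from short recurrences by reducing $A$ to a sparse matrix $U^{-1}AU$. For a complex Gaussian matrix of order $n$, it is shown that, with probability tending to one, every similarity leaving $d$ nonzero entries has rank one projectors of mean norm at least $n/\sqrt d$, and that block diagonalization attains this order. Both statements hold up to powers of $\log n$. In this measure, and up to the same factors, the best starting vectors make biconjugation no better than diagonalization. A lower bound with a smaller exponent holds for Gaussian perturbations of any bounded matrix.

## 1. Introduction

This paper asks how well conditioned a set of conjugate directions for the system

$$Ax=b \tag{1.1}$$

can be, if the directions must satisfy short recurrences in $A$. Here $A$ is nonsingular of order $n$.

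The setting is that of Stewart [12], who calls two nonsingular matrices $U=(u_1,\dots,u_n)$ and $V=(v_1,\dots,v_n)$ an $A$-conjugate pair if $V^HAU$ is lower triangular. For such a pair the iteration

$$x_k=x_{k-1}+\frac{v_k^H(b-Ax_{k-1})}{v_k^HAu_k}\,u_k \qquad (k=1,\dots,n) \tag{1.2}$$

solves (1.1). His biconjugation algorithm [12, §3.5], a relative of the Lanczos process, builds a pair from two starting vectors in such a way that

$$AU=UT \tag{1.3}$$

with $T$ tridiagonal. In general, each column of (1.3) is a recurrence among the directions. If $T$ has $d$ nonzero entries, the recurrences have mean length $d/n$.

Stewart warns that biconjugation tends to be unstable, and refers to Wilkinson [14, Ch. 6]. There are two obvious remedies. One may search for better starting vectors, or one may lengthen the recurrences, as in the look-ahead method of Parlett, Taylor, and Liu [10]. We shall bound what either remedy can achieve on a typical matrix.

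Our measure is the mean norm $\gamma(U)$ of the projectors that carry the initial error into the $n$ steps of (1.2). It equals one for orthogonal directions and never exceeds the condition number of $U$. Let $A$ have independent, identically distributed complex normal entries of mean zero. We prove that, with probability $1-O(1/n)$, every $U$ satisfies

$$\gamma(U)\ \ge\ \frac{c\,n}{\sqrt d\,\log^2 n}. \tag{1.4}$$

The matrix $U$ and the zero pattern of $T$ may depend on $A$ in any way. For each $d$ between $n$ and $n^2$, the bound is attained up to a power of $\log n$, with probability tending to one. In particular, the infimum of $\gamma$ over all starting vectors for biconjugation is $n^{1/2+o(1)}$.

The classical obstructions concern exact orthogonality. Faber and Manteuffel [7] characterize the matrices that admit short orthogonal recurrences, and Liesen and Saylor [9] treat orthogonal reduction to banded Hessenberg form. Dimension counts limit the zeros that a unitary similarity can introduce (see An and Đoković [1]). These arguments give no rate of growth for general similarities, which can diagonalize almost every matrix. For diagonal $T$, the order $\sqrt n$ in (1.4) is known from the work of Chalker and Mehlig [6] and of Bourgade and Dubach [5] on eigenvalue condition numbers. In that case $U$ is unique up to ordering and scaling. We know of no earlier bound of this kind for a Gaussian matrix that covers all its tridiagonal reductions.

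In §2 we define $\gamma$ and collect some facts about Gaussian matrices. Section 3 proves the lower bound, including its extension to matrices with nonzero mean. Section 4 gives the matching construction, and §5 applies the results to the algorithms of [12].

The results have limitations. They are asymptotic, assume exact arithmetic, and have constants too poor for numerical use. Sharpness is proved for $\gamma$ and for mean zero; it is not claimed for the spectral condition number or for a general mean. Finally, the bounds concern the projectors. They need not describe the particular run in which the first direction is the initial residual.

The spectral norm, the Frobenius norm, and the sum of the singular values are written $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. We put

$$\kappa(U)=\|U\|\,\|U^{-1}\|,\qquad \kappa_F(U)=\frac1n\|U\|_F\|U^{-1}\|_F .$$

A normal variable is complex and circularly symmetric about its mean. The matrix $G$ has order $n$ and independent normal entries of mean zero and variance $1/n$. The letters $c$ and $C$ denote positive absolute constants, logarithms are natural, and $n$ is assumed sufficiently large.

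## 2. Growth

Let $w_1^H,\dots,w_n^H$ be the rows of $U^{-1}$, and let $e_k=x-x_k$. By [12, Theorem 2.7],

$$e_k=(I-\tilde P_k)e_0,\qquad \tilde P_k=\sum_{i\le k}u_iw_i^H ,$$

whichever $V$ completes the conjugate pair. The $k$-th step is therefore $x_k-x_{k-1}=u_kw_k^He_0$.

**Definition 2.1.** The *growth* of a nonsingular matrix $U$ is

$$\gamma(U)=\frac1n\sum_{k=1}^n\|u_k\|\,\|w_k\|.$$

If $e_0$ is a standard normal vector independent of $U$, the expected length of the path $x_0,x_1,\dots,x_n$ is $\frac12\sqrt\pi\,n\gamma(U)$. Moreover, since $u_kw_k^H=\tilde P_k-\tilde P_{k-1}$ and $\tilde P_n=I$,

$$\frac1n\sum_{k=0}^{n-1}\|I-\tilde P_k\|\ \ge\ \frac{\gamma(U)}2 . \tag{2.1}$$

The following observation goes back to Smith [11].

**Lemma 2.2.** We have $1\le\gamma(U)\le\kappa_F(U)\le\kappa(U)$. The columns of $U$ can be scaled so that

$$\|U\|_F^2=\|U^{-1}\|_F^2=n\gamma(U).$$

Scaling changes neither $\gamma(U)$ nor the zero pattern of $U^{-1}AU$.

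*Proof.* The inequalities follow from $w_k^Hu_k=1$, the Cauchy inequality, and $\|X\|_F\le\sqrt n\|X\|$. For the rest, scale so that $\|u_k\|=\|w_k\|$. ∎

We shall use four known facts.

**(F1)** Write $A=Q(\Lambda+N)Q^H$, with $Q$ unitary, $\Lambda=\operatorname{diag}(\lambda_i)$, and $N$ strictly upper triangular. In these coordinates Lebesgue measure is a constant multiple of $\prod_{i<j}|\lambda_i-\lambda_j|^2\,d\Lambda\,dN\,dQ$ [8, §6.3].

Now let $A=M+G$ with $M$ fixed. Order the eigenvalues by any measurable rule depending only on the spectrum, and choose the phases of the columns of $Q$ uniformly. The density of $A$ is proportional to $\exp(-n\|\Lambda+N-Q^HMQ\|_F^2)$. Hence, given $Q$ and $\Lambda$, the entries of $N$ above the diagonal are independent and normal with variance $1/n$. Their means need not vanish.

**(F2)** Let $\|B\|\le1$ and $0<\sigma<\frac12$. With probability $1-O(1/n)$, we have $\|G\|\le4$, the eigenvalues of $B+\sigma G$ are at least $\sigma^4/n^5$ apart, and $B+\sigma G$ has an eigenvector matrix of condition number at most $n^2/\sigma$ [2, Theorem 1.4].

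**(F3)** The eigenvalues of $G$ form a determinantal process [8, §6.4], with Hermitian kernel

$$\frac n\pi\,e^{-n(|z|^2+|w|^2)/2}\sum_{k<n}\frac{(nz\bar w)^k}{k!}.$$

Thus the one and two point intensities satisfy $p_1\le n/\pi$ and $p_2(z,w)\le p_1(z)p_1(w)$. Integration of $p_1$ and the Chernoff bound for the gamma distribution show that the spectral radius exceeds $1+n^{-1/4}$ with probability at most $ne^{-\sqrt n}$.

**(F4)** Let $\kappa_i$ be the norm of the spectral projector of $G$ belonging to $\lambda_i$. Then $\mathbb E\sum_{|\lambda_i|<2}\kappa_i^2\le4n^2$. Also, for fixed $z$, the smallest singular value of $zI-G$ is less than $\epsilon$ with probability at most $n^2\epsilon^2$ [3, Theorem 1.5 and Lemma 3.3].

Nonzero means will be handled by one inequality. If $y$ is a normal vector with covariance $\Gamma$ and mean $y_0$, then completing the square gives, for $t\ge0$,

$$\mathbb E\,e^{-t\|y\|^2}=\frac{\exp\big(-t\,y_0^H(I+t\Gamma)^{-1}y_0\big)}{\det(I+t\Gamma)}\ \le\ \frac1{\det(I+t\Gamma)}. \tag{2.2}$$

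## 3. Obstruction

Write $U=XZ$, where $X$ is a matrix of eigenvectors of $A$. Then $T=Z^{-1}\Lambda Z$, so the matrices $Z$ that give a sparse $T$ are determined by the eigenvalues alone. We shall see that there are effectively only $n^{Cd}$ of them. On the other hand, $X$ remains random after the eigenvalues have been fixed, and any one $Z$ is exceedingly unlikely to make $XZ$ well conditioned.

The plan of defeating all bases at once by a net and a small probability is familiar from Szarek's work on basis constants [13], which builds on Gluskin's method.

We shall expose the Schur form one column at a time. Each new eigenvector is then normal, with a covariance given by a resolvent. In view of (2.2), we need to know that a certain determinant is large. The proof of the following lemma is a block version of the product calculations in [5] and [6].

**Lemma 3.1.** Let $S$ be upper triangular of order $p$, with fixed diagonal $\lambda_1,\dots,\lambda_p$. Let the entries above the diagonal be independent and normal, with variance $1/n$ and arbitrary means. For a fixed $z$ distinct from the $\lambda_i$, put

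$$\Gamma=\frac1n(zI-S)^{-1}(zI-S)^{-H}.$$

Then for every integer $m\ge1$ and every $\theta\in(0,1]$,

$$\mathbb E\,\frac1{\det(I+\theta(m+1)\Gamma)}\ \le\ \theta^{-(m+1)}\prod_{i=1}^p\Big(1+\frac m{n|z-\lambda_i|^2}\Big)^{-1}.$$

*Proof.* Put $q=m+1$. Let $H=(h_1,\dots,h_p)$ be a $q\times p$ matrix, independent of $S$, with independent normal entries of mean zero and variance $1/n$. Set

$$(y_1,\dots,y_p)=H(zI-S)^{-1},\qquad K_i=I+\sum_{k\le i}y_ky_k^H .$$

The columns satisfy

$$(z-\lambda_i)y_i=h_i+\sum_{k<i}y_ks_{ki}.$$

Given the first $i-1$ columns of $H$ and $S$, the vector $f_i=K_{i-1}^{-1/2}y_i$ is therefore normal with covariance $\alpha_iI$, where $\alpha_i=1/(n|z-\lambda_i|^2)$. Moreover,

$$\det K_i=(1+\|f_i\|^2)\det K_{i-1}.$$

By (2.2) and the inequality $e^{-t}\le(1+\alpha_it)^{-1/\alpha_i}$, the conditional expectation of $(1+\|f_i\|^2)^{-1}$ is at most

$$\int_0^\infty e^{-t}(1+\alpha_it)^{-q}\,dt\le\int_0^\infty(1+\alpha_it)^{-q-1/\alpha_i}\,dt=\frac1{1+m\alpha_i}.$$

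Hence

$$\mathbb E\,\frac1{\det K_p}\le\prod_{i=1}^p\frac1{1+m\alpha_i}. \tag{3.1}$$

Next hold $S$ fixed, and note that $K_p=I+nH\Gamma H^H$. Since the law of $H$ is unitarily invariant, we may take $\Gamma$ diagonal. For $k\le q$, the Gram determinant of $k$ columns of $\sqrt n H$ has expectation $q!/(q-k)!$. Let $E_k(\Gamma)$ be the $k$-th elementary symmetric function of the eigenvalues of $\Gamma$. Expansion in principal minors gives

$$\mathbb E[\det K_p\mid S]=\sum_{k\le q}\frac{q!}{(q-k)!}E_k(\Gamma)\le\sum_{k\le q}q^kE_k(\Gamma)\le\theta^{-q}\det(I+\theta q\Gamma).$$

By Jensen's inequality,

$$\frac1{\det(I+\theta q\Gamma)}\le\theta^{-q}\,\mathbb E\Big[\frac1{\det K_p}\,\Big|\,S\Big].$$

The result now follows from (3.1). ∎

The lemma is strongest when $z$ has many of the $\lambda_i$ near it. We shall take $z$ to be the next eigenvalue in the Schur form, so we wish to put the most crowded eigenvalues last. Confinement to a disc is enough to make this work.

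**Lemma 3.2.** Let $\rho\ge1$, $a=\rho^{-2}$, and $1\le m\le n$. Any $n$ distinct points in the disc $|z|\le\rho(1+n^{-1/4})$ can be ordered so that, for every $j\ge n-n/\log n$,

$$\sum_{i<j}\log\Big(1+\frac m{n|\lambda_j-\lambda_i|^2}\Big)\ \ge\ m\Big(a\log\frac nm-23\Big). \tag{3.2}$$

*Proof.* Take any $j$ of the points, say $z_1,\dots,z_j$. For $1\le s\le n$, put $h=s^{-1/4}$ and

$$f(z)=\frac{2s}\pi\sum_ie^{-2s|z-z_i|^2},\qquad \Phi(s)=\sum_{i,k}e^{-s|z_i-z_k|^2}.$$

The integral of $f^2$ over the plane is $s\Phi(s)/\pi$. The disc $|z|\le\rho(1+2h)$ contains the disc of radius $h$ about each $z_i$. The integral of $f$ over it is therefore at least $j(1-e^{-2\sqrt s})$. By the Cauchy inequality, and since $2e^{-2\sqrt s}\le h$,

$$\Phi(s)\ \ge\ \frac{aj^2}s\cdot\frac{(1-e^{-2\sqrt s})^2}{(1+2h)^2}\ \ge\ \frac{aj^2}s\,(1-5s^{-1/4}).$$

With $\omega=m/n$, it follows that

$$\begin{aligned}
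\sum_{i,k}\frac{\omega}{\omega+|z_i-z_k|^2}
&\ge\omega\int_1^{1/\omega}e^{-s\omega}\Phi(s)\,ds\\
&\ge aj^2\omega\int_1^{1/\omega}(1-5s^{-1/4}-s\omega)\frac{ds}s\\
&\ge aj^2\omega\Big(\log\frac1\omega-21\Big).
\end{aligned}$$

Each diagonal term on the left is one, and $\log(1+t)\ge t/(1+t)$. Hence some $k$ satisfies

$$\sum_{i\ne k}\log\Big(1+\frac\omega{|z_k-z_i|^2}\Big)\ge aj\omega\Big(\log\frac1\omega-21\Big)-1 .$$

If $j\ge n-n/\log n$, then $m(1-1/\log n)\le j\omega\le m$. Since $\log(1/\omega)\le\log n$, the right side is at least the right side of (3.2).

It now suffices to choose $\lambda_n,\lambda_{n-1},\dots$ in turn, each time taking the remaining point for which the sum is largest. Ties may be broken lexicographically. ∎

We next count the sparse reductions.

**Lemma 3.3.** Let $d\ge n$ and $\nu=n^6$. Let $\Lambda$ be diagonal, with entries of modulus at most $\nu$ that are at least $1/\nu$ apart. Let $\mathcal Z$ be the set of matrices $Z$ such that $\|Z\|,\|Z^{-1}\|\le\nu$ and $Z^{-1}\Lambda Z$ has at most $d$ nonzero entries. There is a set $\mathcal N$ of at most $n^{252d}$ nonsingular matrices such that for each $Z\in\mathcal Z$ some $\hat Z\in\mathcal N$ satisfies

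$$\|Z^{-1}\hat Z-I\|\le\tfrac12 . \tag{3.3}$$

*Proof.* The matrix $T=Z^{-1}\Lambda Z$ has norm at most $\nu^3$. Round the real and imaginary parts of its entries to the nearest multiples of $\nu^{-8}$. This changes $T$ by at most $\nu^{-7}$ in norm. Counting both positions and values, there are at most $(9\nu^{22}n^2)^d\le\nu^{23d}$ possible results. For each result that occurs, fix a representative $Z_0\in\mathcal Z$, and put $T_0=Z_0^{-1}\Lambda Z_0$.

Let $Z$ have representative $Z_0$, and set $Y=ZZ_0^{-1}$. Then

$$\Lambda Y-Y\Lambda=Z(T-T_0)Z_0^{-1}$$

has norm at most $2\nu^{-5}$. The off-diagonal entries of $Y$ therefore have modulus at most $2\nu^{-4}$, while its diagonal entries have modulus at most $\nu^2$.

Let $D$ be the diagonal part of $Y$, rounded in the same way to multiples of $\nu^{-7}$. There are at most $\nu^{19n}$ possibilities for $D$, and $\|Y-D\|\le2\nu^{-3}$. The matrix $\hat Z=DZ_0$ satisfies

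$$\|Z^{-1}\hat Z-I\|=\|Z^{-1}(D-Y)Z_0\|\le2/\nu\le\tfrac12 .$$

The number of such matrices is at most $\nu^{42d}=n^{252d}$. ∎

The three lemmas combine to give the main result.

**Theorem 3.4.** Fix $\mu\ge0$, and let $A=M+G$, where $M$ is a fixed matrix with $\|M\|\le\mu$. Put $a=1$ if $M=0$, and $a=(\mu+4)^{-2}$ otherwise. For $n\ge n_0(\mu)$, with probability $1-O(1/n)$, every nonsingular $U$ satisfies

$$\gamma(U)\ge\frac c{\log^2n}\Big(\frac n{\sqrt d}\Big)^a,\qquad
\kappa(U)\ge\frac c{\log n}\Big(\frac n{\sqrt d}\Big)^a, \tag{3.4}$$

where $d$ is the number of nonzero entries of $U^{-1}AU$.

*Proof.* Put $\rho=a^{-1/2}$. Apply (F2) to $A/(\mu+4)$, and use (F3) if $M=0$. With probability $1-O(1/n)$, the following two conditions hold.

(i) The eigenvalues lie in $|z|\le\rho(1+n^{-1/4})$ and are at least $n^{-6}$ apart.

(ii) The spectral projector of each eigenvalue has norm at most $(\mu+4)n^2$.

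Since $A$ is almost surely nonsingular, only $n\le d\le n^2$ can occur. It is enough to show, for each such $d$, that the probability that (i) and (ii) hold while (3.4) fails is at most $n^{-3}$.

*Parameters.* Set

$$\ell=\Big\lfloor\frac n{\log n}\Big\rfloor,\qquad
m=\Big\lceil\frac{5000\,d\log^2n}n\Big\rceil,\qquad
\theta=e^{26}\Big(\frac mn\Big)^a,\qquad
\tau=\frac1{2\sqrt\theta}.$$

Then $c(n/\sqrt d)^a/\log n\le\tau\le\sqrt n$. It therefore suffices to prove

$$\gamma(U)\ge\frac{\ell\tau}{6n},\qquad \kappa(U)\ge\frac\tau3 . \tag{3.5}$$

These inequalities are trivial if $\theta>1$. Assume $\theta\le1$, so that $m\le n$.

Order the eigenvalues as in Lemma 3.2, and condition on $Q$ and on a $\Lambda$ satisfying (i). By (F1), the entries of $N$ above the diagonal are independent and normal with variance $1/n$. Let $J$ consist of the last $\ell$ indices.

Let $S_j$ be the leading principal submatrix of $\Lambda+N$ of order $j$. Let $R$ be the unit upper triangular matrix with $(\Lambda+N)R=R\Lambda$. If $r_j$ and $g_j$ denote the first $j-1$ entries of the $j$-th columns of $R$ and $N$, then

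$$r_j=(\lambda_jI-S_{j-1})^{-1}g_j .$$

Given $S_{j-1}$, the vector $r_j$ is thus normal with covariance

$$\Gamma_j=\frac1n(\lambda_jI-S_{j-1})^{-1}(\lambda_jI-S_{j-1})^{-H}.$$

*The covariances.* Put $t=\theta(m+1)$, and call $j$ *regular* if $\det(I+t\Gamma_j)\ge e^m$. Regularity depends only on $S_{j-1}$. Since $m\ge\log n$,

$$(m+1)\log\frac1\theta\le m\Big(a\log\frac nm-25\Big).$$

Lemmas 3.1 and 3.2 now give

$$\mathbb E\,\frac1{\det(I+t\Gamma_j)}\le e^{-2m}\qquad(j\in J).$$

By Markov's inequality, all indices in $J$ are regular except with probability at most $\ell e^{-m}$.

*A single reduction.* Fix a nonsingular $\hat Z$. Factor it as $\hat Z=FW$, with $F$ upper triangular and $W$ unitary. The matrix $Y=RF$ is upper triangular and has the same singular values as $R\hat Z$. The first $j-1$ entries of its $j$-th column have the form

$$y_{jj}(r_j+b_j),$$

where $b_j$ depends only on $F$ and $S_{j-1}$. The diagonal entries of $Y^{-1}$ are $1/y_{jj}$. Consequently, using the Cauchy inequality for the second bound,

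$$\kappa(R\hat Z)\ge\max_j\|r_j+b_j\|,\qquad
\kappa_F(R\hat Z)\ge\frac1n\sum_j\|r_j+b_j\|. \tag{3.6}$$

Call $j$ *short* if $\|r_j+b_j\|\le\tau$. We have $t\tau^2=(m+1)/4\le m/2$. If $j$ is regular, (2.2) therefore gives

$$\Pr\{j\text{ is short}\mid S_{j-1}\}\le\frac{e^{t\tau^2}}{\det(I+t\Gamma_j)}\le e^{-m/2}.$$

By successive conditioning, any $k$ specified indices are all both regular and short with probability at most $e^{-mk/2}$. Hence the probability that at least $\ell/2$ indices of $J$ are both regular and short is at most

$$2^\ell e^{-m\ell/4}\le e^{-m\ell/8}\le n^{-312d}.$$

*All reductions.* The set $\mathcal N$ of Lemma 3.3 depends only on $\Lambda$ and $d$, so the last estimate applies to each of its members. Except with probability

$$\ell e^{-m}+n^{-60d}\le n^{-3},$$

all indices of $J$ are regular, and for every $\hat Z\in\mathcal N$ fewer than half of them are short. By (3.6), we then have

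$$\kappa(R\hat Z)\ge\tau,\qquad\kappa_F(R\hat Z)\ge\frac{\ell\tau}{2n}\qquad(\hat Z\in\mathcal N). \tag{3.7}$$

Suppose that (3.7) and (ii) hold. The norm of the $j$-th spectral projector is the product of the norms of column $j$ of $R$ and row $j$ of $R^{-1}$. Both of these norms are at least one. Thus

$$\|R\|,\ \|R^{-1}\|\le(\mu+4)n^{5/2}\le n^5 .$$

Let $U^{-1}AU$ have $d$ nonzero entries, and assume for the moment that $\|U\|,\|U^{-1}\|\le n$. Then $Z=R^{-1}Q^HU$ belongs to $\mathcal Z$, because $Z^{-1}\Lambda Z=U^{-1}AU$. By (3.3), some $\hat Z\in\mathcal N$ satisfies

$$R\hat Z=Q^HU(I+E),\qquad \|E\|\le\tfrac12 .$$

Since $\kappa(I+E)\le3$, it follows from (3.7) that

$$\kappa(U)\ge\frac\tau3,\qquad\kappa_F(U)\ge\frac{\ell\tau}{6n}. \tag{3.8}$$

It remains to remove the assumption on the norms. If $\gamma(U)>n$, the first inequality of (3.5) is trivial. Otherwise, the scaling of Lemma 2.2 makes $\|U\|,\|U^{-1}\|\le n$ and $\kappa_F(U)=\gamma(U)$, so (3.8) applies. Likewise, the second inequality is trivial if $\kappa(U)>n$, and otherwise it follows from (3.8) on multiplying $U$ by a suitable scalar. ∎

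## 4. Construction

For $M=0$, the bound on $\gamma$ is essentially attained by block diagonalization, a reduction studied computationally by Bavely and Stewart [4]. We group the eigenvalues by the squares of a grid. The growth is then controlled by the trace norms of the spectral projectors, which can be estimated from the resolvent.

**Lemma 4.1.** For each fixed $z$,

$$\mathbb E\|(zI-G)^{-1}\|_*\le2n(2+\log n).$$

*Proof.* The argument is a standard one. Let $\sigma_1\le\dots\le\sigma_n$ be the singular values of $zI-G$. By (F4), $\mathbb E\sigma_1^{-1}\le2n$.

For $1\le k\le n/2$, let $B$ consist of the first $n-k$ columns of $zI-G$. By interlacing, the $k$ smallest singular values of $B$ are at most $\sigma_{2k}$. Hence

$$k\sigma_{2k}^{-2}\le\operatorname{tr}(B^HB)^{-1}=\sum_i\delta_i^{-2},$$

where $\delta_i$ is the distance from column $i$ of $B$ to the span of the others. Given the other columns, $\delta_i$ is the norm of a normal vector of dimension $k+1$ and covariance $I/n$. By (2.2),

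$$\mathbb E\delta_i^{-2}\le\int_0^\infty(1+t/n)^{-k-1}dt=\frac nk .$$

Thus $\mathbb E\sigma_{2k}^{-1}\le n/k$. Summing over $k$, and using $\sigma_{2k+1}\ge\sigma_{2k}$, gives the result. ∎

**Theorem 4.2.** Let $n\le d\le n^2$ and $0<\delta<\frac12$. With probability at least $1-2\delta-O(1/n)$, there is a $U$ such that $U^{-1}GU$ is block diagonal, has at most $d$ nonzero entries, and

$$\gamma(U)\le C\delta^{-3/2}\,\frac n{\sqrt d}\,\log n .$$

Also, with probability at least $1-\delta-O(1/n)$, a matrix $X$ of eigenvectors of $G$ satisfies $\gamma(X)\le2\sqrt{n/\delta}$.

*Proof.* By (F3), we may discard the event that the spectrum is not contained in $|z|<2$. We have

$$\gamma(X)=\frac1n\sum_i\kappa_i\le\Big(\frac1n\sum_i\kappa_i^2\Big)^{1/2}.$$

The second assertion therefore follows from (F4) and Markov's inequality. It implies the first when $d<2n$.

Let $d\ge2n$, and take a fixed grid of side $h=\sqrt{\delta d}/n\le1$. At most $36/h^2$ of its squares cover the disc $|z|<2$, and almost surely no eigenvalue lies on a grid line. Let the $i$-th square contain $n_i$ eigenvalues, and let $\Pi_i$ be its spectral projector.

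By (F3),

$$\mathbb E\sum_in_i(n_i-1)\le\frac{n^2h^2}\pi=\frac{\delta d}\pi.$$

Hence, except with probability $\delta$,

$$\sum_in_i^2\le n+\frac d2\le d. \tag{4.1}$$

Each $\Pi_i$ is the Cauchy integral of the resolvent around its square, and the total perimeter is at most $144/h$. By Lemma 4.1, except with probability $\delta$,

$$\sum_i\|\Pi_i\|_*\le\frac{Cn\log n}{\delta h}. \tag{4.2}$$

For each nonempty square, take a singular value decomposition $\Pi_i=X_iD_iY_i^H$ with $D_i$ of order $n_i$. Let $U$ have block columns $X_iD_i^{1/2}$. Since $\sum_i\Pi_i=I$, the block rows of $U^{-1}$ are $D_i^{1/2}Y_i^H$. Thus

$$n\gamma(U)=\sum_i\|\Pi_i\|_* .$$

The matrix $U^{-1}GU$ is block diagonal with blocks of orders $n_i$, so the theorem follows from (4.1) and (4.2). ∎

Let $\gamma_d(A)$ be the infimum of $\gamma(U)$ over all $U$ for which $U^{-1}AU$ has at most $d$ nonzero entries. Taking $\delta=1/\log n$ in Theorem 4.2, we can state the two bounds together.

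**Corollary 4.3.** For any $d=d(n)$ between $n$ and $n^2$, with probability tending to one,

$$\frac c{\log^2n}\cdot\frac n{\sqrt d}\ \le\ \gamma_d(G)\ \le\ C(\log n)^{5/2}\,\frac n{\sqrt d}.$$

## 5. Consequences

We now return to the algorithms of [12, §3]. Unless otherwise stated, $A=G$. The lower bounds hold with probability $1-O(1/n)$, simultaneously for all choices of the parameters for which the algorithm produces $n$ independent directions.

**1. Biconjugation.** Here $d\le3n-2$. For every pair of starting vectors,

$$\gamma(U)\ge\frac{c\sqrt n}{\log^2n},\qquad\kappa(U)\ge\frac{c\sqrt n}{\log n}.$$

By (2.1), the mean norm of the error projectors $I-\tilde P_k$ is also at least $c\sqrt n/\log^2n$. In particular, each such pair $(U,V)$ magnifies some initial error by this factor during (1.2).

The exponent for $\gamma$ is attained within the algorithm itself. Let $A=X\Lambda X^{-1}$. Consider tridiagonal matrices whose entries next to the diagonal all equal $\epsilon$. At $\epsilon=0$, with diagonal $\Lambda$, the Jacobian of the eigenvalues with respect to the diagonal is the identity. By the implicit function theorem, for small $\epsilon\ne0$ the diagonal can be chosen so that the matrix is

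$$T_\epsilon=Y_\epsilon\Lambda Y_\epsilon^{-1},\qquad Y_\epsilon\to I .$$

Put $U=XY_\epsilon^{-1}$ and $V=(AU)^{-H}$. Then

$$AU=UT_\epsilon,\qquad A^HV=VT_\epsilon^H,\qquad V^HAU=I.$$

Since $T_\epsilon$ is unreduced, this is the pair that biconjugation generates from $u_1$ and $v_1$. As $\epsilon\to0$, we have $\gamma(U)\to\gamma(X)$. By Theorem 4.2, with probability at least $1-\delta-O(1/n)$,

$$\frac{c\sqrt n}{\log^2n}\ \le\ \inf_{u_1,v_1}\gamma(U)\ \le\ 2\sqrt{n/\delta}.$$

**2. Longer recurrences.** Look-ahead with blocks of order at most $s$ gives a block tridiagonal $T$, so $d\le3sn$. A Hessenberg reduction in which each new direction is corrected against only the $s$ preceding ones has $d\le(s+2)n$, the last column of $T$ being allowed to fill. In either case

$$\gamma(U)\ge\frac c{\log^2n}\sqrt{\frac ns}.$$

More generally, growth at most $K$ requires recurrences of mean length at least $cn/(K^2\log^4n)$. For bounded growth, the full recurrences of Hessenberg conjugation [12, §3.4] can be shortened by at most a power of $\log n$.

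**3. Well conditioned systems.** Replacing $G$ by $\alpha I+\beta G$, with $\beta\ne0$, changes the zero pattern of $U^{-1}AU$ only on the diagonal. For nonsingular $\alpha I+\beta G$, the lower bounds therefore persist with a different absolute constant. In particular, they hold for $I+\epsilon G$, whose condition number is arbitrarily near one.

**4. Bidiagonalization.** The algorithm of [12, §3.6] has short recurrences and a unitary $U$, so that $\gamma(U)=1$. It escapes Theorem 3.4 because its recurrences pass alternately through $A$ and $A^H$: the sparse matrix is $V^HAU$, and not $U^{-1}AU$. For a Gaussian matrix, its advantage in growth over the best possible biconjugation is a factor $n^{1/2+o(1)}$.
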